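# Differentially Private Learning of Markov Chains from Long Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a Markov chain can be learned in total variation, with every whole trajectory protected by $(\varepsilon,\delta)$-differential privacy, from a number of trajectories that does not depend on their length $H$. Our algorithm runs in nearly linear time, assumes nothing about mixing, and is minimax optimal up to logarithmic factors. We also prove that length costs a factor $\log H$ under pure privacy, and about $\log^* H$ when the lengths vary and are themselves private.

## 1 Introduction

Sensitive data often comes in sequences, such as a patient's course through a hospital, a browsing session or a document. A Markov chain is the simplest generative model for such data, and a chain whose trajectories are close in total variation to the real ones approximates the mean of every bounded function of a trajectory. Differential privacy (DP) is the standard way to make the release of such a model safe (Dwork and Roth, 2014). Since each person contributes a full sequence, the unit to protect is the trajectory (Balle et al., 2016). Long trajectories then cause two difficulties. One person can move the transition counts by as much as the length $H$, and the parameters may have to be known to precision $H^{-1/2}$ or finer before the law of a trajectory is right.

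Without privacy, length is harmless. The laws of $S$-state chains form an exponential family in the transition counts, so minimum distance estimation from $n$ trajectories has error $O(S/\sqrt n)$ for every $H$ (Devroye and Lugosi, 2001). To our knowledge, no private method with a guarantee independent of $H$ has been given. Adding noise to the counts requires $n\gtrsim\sqrt H/\varepsilon$ already for two states. For chains with $D$ possible transitions, private hypothesis selection over a cover (Bun et al., 2019) has error $\tilde O\big(\sqrt{D\ln H/n}+D\ln H/(\varepsilon n)\big)$ and takes time exponential in $D$. Gupta et al. (2026) recently obtained near-optimal bounds for estimating a chain under user-level privacy. Their method extracts transitions out of every state from each trajectory, so it suits chains in which all states are visited often.

In this paper we determine how length affects private learning for arbitrary chains. We obtain expected total variation error
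$$
\tilde O\left(\sqrt{\frac Dn}+\frac{D\,\min\{\ln H,\ \ln(1/\delta)\}}{\varepsilon n}\right), \tag{1}
$$
where $\tilde O$ hides powers of $\ln(Sn)$ and nothing else. The branch with $\ln(1/\delta)$ has no dependence on $H$, and a nearly linear time algorithm attains it. The chain may be reducible or periodic, and its support need not be known. We prove that (1) is tight up to powers of $\ln(Sn)$ when $\delta=0$, when $\delta$ is polynomially small, and when $D\le S$. In the remaining case the additional gap is at most $\ln(1/\delta)$. If lengths differ between people and must be hidden too, we show that a dependence of order $\log^*H$ is necessary and nearly sufficient.

Section 2 fixes notation and Section 3 describes our two algorithms. Their privacy and utility are analyzed in Sections 4 and 5. Section 6 contains the lower bounds and Section 7 treats private lengths. Section 8 discusses related techniques and open questions. Proofs not given in the text are in the appendices.

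## 2 Background

### 2.1 Differential Privacy

A dataset consists of $n\ge2$ trajectories, and two datasets are neighbours if they differ in one trajectory. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if
$$
\mathbb P[\mathcal A(X)\in E]\le e^\varepsilon\,\mathbb P[\mathcal A(X')\in E]+\delta
$$
for all neighbours $X,X'$ and events $E$. Throughout, $0<\varepsilon<1$ and $0\le\delta\le1/2$. We use three standard mechanisms, in which $\gamma$ denotes a failure probability.

- **Gaussian mechanism** (Dwork and Roth, 2014). If a vector moves by at most $a$ in Euclidean norm between neighbours, adding independent Gaussian noise of standard deviation $a\sqrt{2\ln(1.25/\delta)}/\varepsilon$ to its coordinates is $(\varepsilon,\delta)$-DP.
- **Exponential mechanism** (Dwork and Roth, 2014). Given a finite set $\mathcal Q$ and a loss of sensitivity one, it is $(\varepsilon,0)$-DP. With probability $1-\gamma$ it returns an element whose loss is within $(2/\varepsilon)\ln(|\mathcal Q|/\gamma)$ of the minimum.
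- **Thresholded histogram**, written $\mathsf{Hist}$ (see Bun et al., 2016). Each person votes for at most one item of a finite set $\mathcal U$. If $\delta>0$, we add Laplace noise of scale $2/\varepsilon$ to the nonzero counts and release the items above $1+(2/\varepsilon)\ln(2/\delta)$. If $\delta=0$, we add it to all counts and use the threshold $(2/\varepsilon)\ln(|\mathcal U|/\gamma)$.

$\mathsf{Hist}$ is $(\varepsilon,\delta)$-DP. With probability at least $1-\gamma$ it releases only items that received a vote. An item whose count exceeds the threshold by $(2/\varepsilon)\ln(1/\gamma)$ is released with probability at least $1-\gamma$.

### 2.2 Markov Chains and Binary Sources

A chain $P$ on $S\ge2$ states has an initial distribution and a transition matrix. We treat the initial distribution as the row of an extra start state. For $H\ge2$, let $P^H$ be the law of the first $H$ states. Let $D$ be the number of transitions, including those out of the start state, that occur with positive probability under $P^H$. Given $n$ independent samples from $P^H$, we want a chain $Q$ with small $\mathrm{TV}(P^H,Q^H)$.

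It is convenient to generate trajectories one bit at a time. A *binary source* has a finite set $V$ of *contexts*, with $|V|\ge2$, and an unknown parameter $p\in[0,1]^V$. It emits bits $z_1,\dots,z_T$. At step $t$, a known rule maps $z_1,\dots,z_{t-1}$ to a context $v_t$, and then $z_t\sim\mathrm{Bernoulli}(p_{v_t})$. We write $\mathsf P_p$ for the resulting law, $N_v(x)$ for the number of visits of a trajectory $x$ to $v$, and $d$ for the number of contexts visited with positive probability. Equivalently, each context has an infinite *stack* of independent $\mathrm{Bernoulli}(p_v)$ bits, and each visit emits the next bit of that stack.

To view a chain as a source, pad the state space to size $2^\ell$ with $\ell=\lceil\log_2S\rceil$ and write states in binary. The context is the previous state together with the bits of the current state emitted so far. Then
$$
T=H\ell,\qquad |V|<4S^2,\qquad d\le D\ell,
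$$
and $(v_t)$ is itself a time-homogeneous Markov chain on $V$. Every $q\in[0,1]^V$ defines a chain on the padded space. Redirecting transitions into padding states to a real state lowers the probability of no real trajectory, so it cannot increase the error.

From now on we set
$$
\gamma=(n|V|)^{-3},\qquad \iota=\ln(1/\gamma),\qquad L=\begin{cases}\ln(1/\delta)&\text{if }\delta>0,\\ \ln(2T)&\text{if }\delta=0.\end{cases}
$$
If $x$ visits $v$, its *scale* at $v$ is $\lfloor\log_2N_v(x)\rfloor$. A source has *width* $J$ if for every $v$ there is a set $\mathcal J_v$ of at most $J$ integers such that
$$
\mathsf P_p\big[N_v\ge1,\ \lfloor\log_2N_v\rfloor\notin\mathcal J_v\big]\le\gamma .
$$

## 3 Private Learning Algorithms

Both algorithms maintain a confidence interval $I_v=[l_v,u_v]\subseteq[0,1]$ for each $p_v$. We write $q_v$ for its midpoint and define
$$
\Delta_v=u_v-l_v,\qquad \kappa_v=\min\{l_v,1-u_v\},\qquad \eta_v=\frac{\Delta_v}{\kappa_v+\Delta_v}.
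$$
Thus $\Delta_v$ is an absolute uncertainty and $\eta_v$ is a relative one. Neither increases when the interval shrinks. For every $y\in I_v$,
$$
y(1-y)\le\min\{u_v,1-l_v\}=\Delta_v/\eta_v. \tag{2}
$$

Each algorithm has a fixed number of rounds, which is $O(\iota)$. The data is split into that many disjoint batches of equal size $m$, and each round reads a fresh batch. If $n$ is too small for this, the output is arbitrary and our bounds are trivial. Neither algorithm needs to know $d$ or $J$.

### 3.1 Localization

The first phase finds intervals whose precision matches the number of visits in a typical trajectory. Let $\varphi(y)=\arcsin\sqrt y$ and $r_j=\sqrt{\iota/2^j}$. Suppose $x$ has scale $j$ at $v$, and let $\hat p$ be the mean of the first $2^j$ bits it emits at $v$. The *mark* of $x$ at $v$ is the triple $(v,j,i)$ with $i=\lfloor\varphi(\hat p)/r_j\rfloor$. The *interval* of this mark is
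$$
\{y\in[0,1]:\ (i-1)r_j\le\varphi(y)\le(i+2)r_j\}.
$$

However long it is, a trajectory has at most one mark per context. Marks refine the first-visit counts of Balle et al. (2016), which have the same property.

Given a set of released marks, a context visited by $x$ is *open* for $x$ if no released mark at that context has scale at least the scale of $x$ there. A trajectory with no open context is *covered*.

> **Procedure Localize**
> 1. Repeat for $\lfloor\log_2|V|\rfloor+1$ rounds. Each uncovered trajectory in the batch picks one of its open contexts uniformly at random and votes for its mark there. Release the marks returned by $\mathsf{Hist}$.
> 2. Let $I_v$ be the interval of a released mark of largest scale at $v$, or $[0,1]$ if there is none.

### 3.2 Algorithm DP-Refine

Our main algorithm, for $\delta>0$, shrinks the intervals while lowering a target level $\lambda$. At level $\lambda$ we give each context a weight and a cost, and each trajectory a load:
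$$
w_v=\min\{1,\eta_v/\lambda\},\qquad c_v(\lambda)=\Delta_vw_v,\qquad \Lambda_\lambda(x)=\sum_{t}c_{v_t}(\lambda).
$$
The cost interpolates between two ways of accounting for error. Contexts with large relative uncertainty are charged in $\ell_1$ distance, and the others in $\chi^2$ divergence.

Each trajectory has a budget $B_\lambda=\min\{1,\lambda\}$, and step $t$ is *retained* if $\sum_{t'\le t}c_{v_{t'}}(\lambda)\le B_\lambda$. This is decided before $z_t$ is drawn, so retained bits are unbiased. Summing over the retained steps with $v_t=v$, we define
$$
W_v(x)=\sum c_v(\lambda),\qquad G_v(x)=\sum w_v\,(z_t-q_v).
$$

Let $\mathrm{clip}$ be the projection onto the Euclidean ball of radius $3\iota$ in $\mathbb R^V$. Put
$$
\sigma=\frac{7\iota\sqrt{2\ln(1.25/\delta)}}{\varepsilon},\qquad \rho=\sigma\sqrt{2\iota},\qquad \Theta_\lambda=50\rho+\frac{1500\,\iota}{B_\lambda}.
$$
Let $\lambda_{\max}$ be the smallest power of two that is at least $72\iota|V|$, and $\lambda_{\min}$ the largest power of two that is at most $1/n$.

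> **Algorithm 1: DP-Refine**
> 1. Run Localize.
> 2. For $\lambda=\lambda_{\max},\lambda_{\max}/2,\dots,2\lambda_{\min}$:
>    - Compute $(\tilde W,\tilde G)=\sum_{x\in\text{batch}}\big(W(x),\mathrm{clip}\,G(x)\big)+\mathcal N(0,\sigma^2 I)$.
>    - For each $v$ with $\tilde W_v\ge\Theta_\lambda$, replace $I_v$ by its subinterval of length $\Delta_v/8$ whose centre is closest to $q_v+\Delta_v\tilde G_v/\tilde W_v$.
> 3. Return the midpoints $q$.

For chains this takes $\tilde O(nH+S^2)$ arithmetic operations.

### 3.3 Algorithm DP-Select

For $\delta=0$ we replace refinement by private minimum distance estimation (Bun et al., 2019; Aden-Ali et al., 2021). This algorithm is not computationally efficient.

> **Algorithm 2: DP-Select**
> 1. Run Localize with $\delta=0$.
> 2. For each $v$ with a released mark, cut $I_v$ into $\lceil72\iota|V|/\lambda_{\min}^2\rceil$ equal pieces. Let $\mathcal Q$ contain the laws $\mathsf P_q$ in which $q_v$ is the midpoint of a piece for these $v$, and $q_v=1/2$ for the others.
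> 3. Let $\hat{\mathsf P}$ be the empirical law of the last batch. Let $\|\mu\|_{\mathcal Q}$ be the maximum of $|\mu(E)|$ over the sets $E=\{x:\mathsf Q(x)>\mathsf Q'(x)\}$ with $\mathsf Q,\mathsf Q'\in\mathcal Q$. Run the exponential mechanism on $\mathcal Q$ with loss $m\|\mathsf Q-\hat{\mathsf P}\|_{\mathcal Q}$.

## 4 Privacy Analysis

The privacy guarantee makes no assumption on how the trajectories were generated. A trajectory is read in at most one round. Earlier rounds do not depend on it, and later rounds depend on it only through that round's output. It is therefore enough to check each round with the earlier outputs fixed.

In Localize, a trajectory casts at most one vote. In a refinement round, $\|W(x)\|_2\le\|W(x)\|_1\le1$ and $\|\mathrm{clip}\,G(x)\|_2\le3\iota$, so the sum has sensitivity at most $\sqrt{4+36\iota^2}\le7\iota$. In DP-Select, $\mathcal Q$ is a function of the released marks and the loss has sensitivity one. The guarantees of Section 2.1 now give the following.

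**Theorem 1.** *DP-Refine is $(\varepsilon,\delta)$-DP, and DP-Select is $(\varepsilon,0)$-DP.*

## 5 Utility Analysis

We now assume that the trajectories are independent samples from $\mathsf P_p$. Every source has width at most $\log_2T+1$. The first lemma says that for Markov chains the scales fall in a short window, although the position of that window is unknown. This is what removes the length from our bounds.

**Lemma 2.** *If $(v_t)$ is a time-homogeneous Markov chain on $V$, then for every $T$ the source has width at most $\log_2(63|V|/\gamma^3)+2=O(\iota)$.*

With few scales there are few likely marks, so voting finds almost all the marks that matter.

**Lemma 3.** *After Localize, every covered trajectory satisfies $\sum_t\Delta_{v_t}\eta_{v_t}\le72\iota|V|$. If the source has width $J\le n$, then with probability $1-O(1/n)$:*

*(a) $p_v\in I_v$ for all $v$, and at most $d$ contexts have a released mark;*

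*(b) the probability $F_*$ that a fresh trajectory is uncovered is $O\big(\iota^2dJ(L+\iota)/(\varepsilon n)\big)$.*

A refinement round may leave many intervals unchanged. However, the contexts it leaves unchanged carry little load on average, so most trajectories still meet the next budget. Let $F_\lambda=\mathsf P_p[\Lambda_\lambda>B_\lambda]$, computed with the intervals held on reaching level $\lambda$.

**Lemma 4.** *Suppose $p_v\in I_v$ for all $v$ at the start of the round at level $\lambda$. With probability $1-O((m+|V|)\gamma)$, the same holds at its end, and*
$$
F_{\lambda/2}\le F_\lambda+\frac{32\,d\,\Theta_\lambda}{mB_\lambda}.
$$

The next lemma converts the tails of the loads into a bound on total variation. It is needed for the correct privacy term: passing through Hellinger distance would give $\sqrt{d/(\varepsilon n)}$ in place of $d/(\varepsilon n)$.

**Lemma 5.** *If $p_v,q_v\in I_v$ for all $v$, then*
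$$
\mathrm{TV}(\mathsf P_p,\mathsf P_q)\le3\lambda_{\min}+6\sum_{\lambda}\lambda\,\mathsf P_p[\Lambda_\lambda>\lambda],
$$
*where the sum is over the powers of two in $[\lambda_{\min},1]$.*

Together, Lemmas 3 to 5 bound the error for any source.

**Theorem 6.** *On a source of width $J$, DP-Refine (for $\delta>0$) and DP-Select (for $\delta=0$) satisfy*
$$
\mathbb E\,\mathrm{TV}(\mathsf P_p,\mathsf P_q)=O\left(\iota\sqrt{\frac dn}+\frac{\iota^2(J+\iota)(L+\iota)\,d}{\varepsilon n}\right).
$$

For chains we have $J=O(\iota)$, $\iota=O(\ln(Sn))$ and $d\le D\ell$. This gives our main result.

**Corollary 7.** *For every chain with $D$ transitions and every $H$,*
$$
\mathbb E\,\mathrm{TV}(P^H,Q^H)=
\begin{cases}
\tilde O\big(\sqrt{D/n}+D\ln(1/\delta)/(\varepsilon n)\big)&\text{for DP-Refine},\\[2pt]
\tilde O\big(\sqrt{D/n}+D\ln H/(\varepsilon n)\big)&\text{for DP-Select}.
\end{cases}
$$

Running the better of the two proves (1). In particular, $\tilde O\big(D/\alpha^2+D\ln(1/\delta)/(\alpha\varepsilon)\big)$ trajectories of any length suffice for error $\alpha$. Episodes that end on reaching an absorbing state are included, by padding them to any upper bound on their length.

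Theorem 6 also applies to Bayesian networks on binary variables with a known graph. There a context is a variable together with the values of its parents, and $J=1$. DP-Refine thus extends the efficient product-distribution learner of Kamath et al. (2019) to every known graph, up to logarithmic factors in $n$, $|V|$ and $1/\delta$.

## 6 Lower Bounds

The following bounds hold even for algorithms that may output an arbitrary distribution on trajectories.

**Theorem 8.** *There is an absolute constant $c>0$ with the following property. Let $16\le D\le S^2$ and $\delta\le\varepsilon^2/500$. For every $(\varepsilon,\delta)$-DP algorithm there is a chain with at most $D$ transitions on which its expected error is at least*
$$
c\min\left\{1,\ \sqrt{\frac Dn}+\frac{D}{\varepsilon n}\right\}.
$$
*If $D\le S$, or if $\delta=0$ and $H\ge S^8$, the term $D/(\varepsilon n)$ can be multiplied by $\min\{\ln H,\ln(1/\delta)\}$.*

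When $H<S^8$ or $\delta\ge(Sn)^{-O(1)}$, this multiplier is $O(\ln(Sn))$ anyway. So (1) is tight in all the cases claimed in the introduction. In particular, no pure DP algorithm has a guarantee independent of the length.

## 7 Private Lengths

Suppose now that each trajectory has its own length, drawn independently of the chain from an unknown law $\nu$ on $\{1,\dots,H\}$. Neighbouring datasets may differ in this length too. The error of an estimated chain $Q$ is $\mathbb E_{h\sim\nu}\mathrm{TV}(P^h,Q^h)$. Lemma 2 fails in this setting, and a very slow dependence on $H$ becomes unavoidable.

**Theorem 9.** *For $\delta>0$ there is an $(\varepsilon,\delta)$-DP algorithm whose expected error, for every $\nu$, is*
$$
\tilde O\left(\sqrt{\frac Dn}+\frac{D\,\log^*H\,\ln^2(\log^*H/\delta)}{\varepsilon n}\right).
$$
*Conversely, let $\delta\le1/(45000\,n^2)$. An $(\varepsilon,\delta)$-DP algorithm with expected error at most $1/20$ for all $\nu$ and all two-state chains needs $n=\Omega(\log^*H)$.*

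## 8 Conclusion

We have shown that Markov chains can be learned privately and efficiently at a near-optimal rate that is independent of trajectory length, and that both $\delta>0$ and some control on the lengths are needed for this. Several ingredients have precedents. Locating an unknown scale and mean with histograms follows Karwa and Vadhan (2018), and locating before averaging is standard in user-level privacy (Levy et al., 2021). Swanberg et al. (2023) release items over several rounds while discarding those already found. Kamath et al. (2019) and Biswas et al. (2020) shrink private confidence regions iteratively. The hitting-time bound in Appendix A is due to Norris et al. (2017), and Zhang et al. (2022) use concentration of visit counts in non-private horizon-free reinforcement learning. Our setting differs from the private estimation problems above because a person's data determines which parameters that person informs, and how often. The budgeted truncation and Lemma 5 handle this dependence.

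We leave three questions open. One is whether the pure DP rate can be attained in polynomial time. Another is the exact dependence on very small $\delta$ for dense chains. The last is whether the guarantee extends to data that is only approximately Markov.

## Appendix A. Scales of Visit Counts

**Proof of Lemma 2.** Fix $v$, and let $M$ be the expected number of visits to $v$ in $T$ steps when $v_1=v$. By the strong Markov property $\mathbb EN_v\le M$, so $\mathbb P[N_v>3M/\gamma]\le\gamma/3$.

For the lower tail, we first show that $v$ is unlikely to be reached just before the end. Let $f_t(u)$ be the probability that the first visit to $v$ happens at time $t$, given $v_1=u$. For $u\ne v$, the value $f_{t+1}(u)$ is an average of values of $f_t$, and $f_{t+1}(v)=0$. Hence $\max_uf_t(u)$ is non-increasing in $t$. Its sum over $t$ is at most $\sum_u\sum_tf_t(u)\le|V|$, so $f_t(u)\le|V|/t$.

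Put $h=\lceil\gamma T/(6|V|)\rceil$. The last $h-1$ times all exceed $T/2$. The first visit falls among them with probability at most $2|V|(h-1)/T\le\gamma/3$. If it happens earlier, at least $h$ steps remain, counting the visit itself.

Next, the times between visits to $v$ are i.i.d. in $\mathbb N\cup\{\infty\}$. Let $\pi_k$ be the probability that $k$ of them sum to at least $h$. This is also the probability of at most $k$ visits in $h$ steps from $v$. Group the return times into blocks of $k$, and call a block long if its sum is at least $h$. Once $\lceil T/h\rceil$ long blocks have occurred, $T$ steps have elapsed. The expected number of blocks needed is $\lceil T/h\rceil/\pi_k$. Therefore
$$
\pi_k\le\frac{k\lceil T/h\rceil}{M}\le\frac{7k|V|}{\gamma M},
$$
which is at most $\gamma/3$ for $k\le\gamma^2M/(21|V|)$.

Outside an event of probability $\gamma$, then, $N_v$ is zero or lies in $[\gamma^2M/(21|V|),\,3M/\gamma]$. The endpoints have ratio $63|V|/\gamma^3$. ∎

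## Appendix B. Utility Analysis of Localize

**Proof of Lemma 3.** The interval of a mark of scale $j$ has the form $[l,u]=[\sin^2a,\sin^2b]$ with $0\le a<b\le\pi/2$ and $b-a\le3r_j$. Factoring $\sin^2b-\sin^2a$ gives $\Delta\le6r_j\sqrt u$. Factoring $\cos^2a-\cos^2b$ gives $\Delta\le6r_j\sqrt{1-l}$. By (2),
$$
\Delta\eta=\frac{\Delta^2}{\min\{u,1-l\}}\le\frac{36\iota}{2^j}.
$$
If $x$ is covered and $I_v$ comes from a mark of scale $j$, then $N_v(x)<2^{j+1}$. Hence $N_v(x)\Delta_v\eta_v\le72\iota$, and summing over $v$ proves the first claim.

*Part (a).* Call a mark at $v$ *valid* if its interval contains $p_v$. There are at most four valid marks for each pair $(v,j)$. For Bernoulli laws, Jensen's inequality gives
$$
\mathrm{KL}(y\|y')\ge-2\ln\Big(\sqrt{yy'}+\sqrt{(1-y)(1-y')}\Big)=-2\ln\cos\big(\varphi(y)-\varphi(y')\big)\ge\big(\varphi(y)-\varphi(y')\big)^2.
$$
By the Chernoff bound, the mean $\hat p$ of the first $2^j$ bits of the stack at $v$ satisfies
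$$
\mathbb P\big[|\varphi(\hat p)-\varphi(p_v)|>r_j\big]\le2e^{-2^jr_j^2}=2\gamma. \tag{3}
$$
Outside this event, the mark computed from these bits is valid.

Let $\mathcal T$ be the set of valid marks $(v,j,i)$ with $v$ reachable and $j\in\mathcal J_v$. Then $|\mathcal T|\le4dJ$. Call $x$ *typical* if all its marks lie in $\mathcal T$. By (3), a trajectory is atypical with probability at most $|V|(1+2J)\gamma\le3/n^2$. So with probability $1-O(1/n)$, all trajectories in the dataset are typical and $\mathsf{Hist}$ releases only marks that received votes. This proves (a).

*Part (b).* The number of possible marks is at most $|V|(1+\log_2T)(1+\sqrt T)$. The threshold of $\mathsf{Hist}$ is therefore $O((L+\iota)/\varepsilon)$, whether or not $\delta=0$. Let $\tau_0=C(L+\iota)/\varepsilon$ for a large absolute constant $C$.

Fix a round and condition on the earlier ones. If a trajectory votes for a given mark with probability at least $\tau_0/m$, that mark receives at least $\tau_0/2$ votes and is released, except with probability $2\gamma$. By a union bound, this holds for all marks of $\mathcal T$ in all rounds with probability $1-O(1/n)$.

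On this event, the probability that a fresh trajectory is typical and would vote for a mark that the round does not release is at most $|\mathcal T|\tau_0/m$. A context ceases to be open when the trajectory's own mark there is released, and the vote is uniform over the open contexts. So the probability that the trajectory is typical and more than half of its open contexts stay open is at most $2|\mathcal T|\tau_0/m$.

After $\lfloor\log_2|V|\rfloor+1$ halvings no open context remains. Thus
$$
F_*\le\frac3{n^2}+(\log_2|V|+1)\frac{8dJ\tau_0}{m},
$$
and (b) follows because $m=\Omega(n/\iota)$. ∎

## Appendix C. Utility Analysis of DP-Refine

We need two inequalities for a martingale $Z$ that starts at zero and has increments of norm at most one. Let $\mathsf V$ be the sum of the conditional expectations of their squared norms.

If $Z$ takes values in a Euclidean space and $\mathsf V\le1$ almost surely, then (Pinelis, 1994)
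$$
\mathbb P[\|Z\|_2\ge r]\le2\exp\left(-\frac{r^2}{2+2r/3}\right). \tag{4}
$$
If $Z$ is real and $0<\theta\le1$, then $\exp(\pm\theta Z-\theta^2\mathsf V)$ is a supermartingale, because $e^y\le1+y+y^2$ on $[-1,1]$. Hence
$$
\mathbb P\big[|Z|>\theta\mathsf V+\iota/\theta\big]\le2\gamma. \tag{5}
$$

**Proof of Lemma 4.** Condition on the earlier rounds. Write $B=B_\lambda$, $\Theta=\Theta_\lambda$ and $y_v=(p_v-q_v)/\Delta_v\in[-1/2,1/2]$. Then
$$
G_v(x)=y_vW_v(x)+Z_v(x),\qquad Z_v(x)=\sum_{t\text{ retained},\ v_t=v}w_v(z_t-p_v).
$$
Retention depends only on the past, so $Z(x)$ is the final value of a martingale with increments of norm at most one. By (2) and $w_v\le\eta_v/\lambda$, a retained step at $v$ has conditional variance
$$
w_v^2\,p_v(1-p_v)\le w_v\cdot\frac{\eta_v}{\lambda}\cdot\frac{\Delta_v}{\eta_v}=\frac{c_v(\lambda)}{\lambda}.
$$
Along one trajectory these variances sum to at most $B/\lambda\le1$.

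Let $\bar W$ and $\bar Z$ denote sums over the batch. With probability $1-O((m+|V|)\gamma)$, all of the following hold.

1. No trajectory is clipped. Indeed, (4) gives $\|Z(x)\|_2\le2\iota$, and so $\|G(x)\|_2\le2\iota+1/2$.
2. Every coordinate of the Gaussian noise is at most $\rho$ in absolute value.
3. For every $v$, $|\bar Z_v|\le\bar W_v/64+64\iota/B$. This is (5) for the concatenated batch, with $\theta=B/64$ and $\mathsf V\le\bar W_v/\lambda$.
4. For every $v$, $m\,\mathbb E W_v(x)\le\max\{2\bar W_v,8\iota\}$. This is the multiplicative Chernoff bound, as $W_v(x)\in[0,1]$.

Suppose $v$ is updated, so that $\tilde W_v\ge\Theta$. By items 1 to 3,
$$
|\tilde G_v-y_v\tilde W_v|\le|\bar Z_v|+\tfrac32\rho\le\frac{\tilde W_v}{64}+\frac{64\iota}{B}+2\rho\le\frac{\tilde W_v}{16}.
$$
The point $q_v+\Delta_v\tilde G_v/\tilde W_v$ is therefore within $\Delta_v/16$ of $p_v$. Since $p_v\in I_v$, the new interval contains $p_v$.

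Let $U$ be the set of contexts that are not updated. For $v\in U$ we have $\bar W_v\le\Theta+\rho\le2\Theta$, so $\mathbb EW_v(x)\le4\Theta/m$ by item 4. Unreachable contexts contribute nothing. For a fresh trajectory, Markov's inequality gives
$$
\mathsf P_p\Big[\sum_{v\in U}W_v(x)>B/8\Big]\le\frac{32\,d\,\Theta}{mB}.
$$

Halving $\lambda$ at most doubles each cost, and an update divides it by at least eight. If $\Lambda_\lambda(x)\le B$, all steps of $x$ are retained. Its new load at level $\lambda/2$ is then at most
$$
\frac B4+2\sum_{v\in U}W_v(x).
$$
This is at most $B/2\le B_{\lambda/2}$ whenever the sum is at most $B/8$. ∎

**Proof of Lemma 5.** Call step $t$ *$\lambda$-early* if $\sum_{t'\le t}c_{v_{t'}}(\lambda)\le\lambda$. This depends only on $z_1,\dots,z_{t-1}$. The $\lambda$-early steps form a prefix of the trajectory, and each of them is also $2\lambda$-early.

Consider two processes that use either $p_{v_t}$ or $q_{v_t}$ at each step, according to rules that depend on the past. We claim that if the rules disagree only at $\lambda$-early steps, then the two laws are within $3\lambda$ in total variation, conditionally on any common prefix.

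We may assume $\lambda\le1/3$. Introduce an intermediate process that follows the first rule at contexts with $\eta_v<\lambda$ and the second rule elsewhere.

The first and intermediate processes differ only at early steps with cost $\Delta_v$. On every path these costs sum to at most $\lambda$. A step-by-step maximal coupling therefore fails with probability at most $\lambda$.

The intermediate and second processes differ only at early steps with $\eta_v<\lambda$. On every path, the sum of $\Delta_v\eta_v$ over these steps is at most $\lambda^2$. At such a step, any $y,y'\in I_v$ satisfy
$$
\mathrm{KL}(y\|y')\le\frac{\Delta_v^2}{y'(1-y')}\le\frac{2\Delta_v^2}{\kappa_v}=\frac{2\Delta_v\eta_v}{1-\eta_v}\le3\Delta_v\eta_v.
$$
By the chain rule and Pinsker's inequality, these two processes are within $\sqrt{3/2}\,\lambda$. The claim follows.

Now let $\mathsf R_\lambda$ be the law that uses $p$ at $\lambda$-early steps and $q$ afterwards. The claim gives $\mathrm{TV}(\mathsf P_q,\mathsf R_{\lambda_{\min}})\le3\lambda_{\min}$. Both $\mathsf R_\lambda$ and $\mathsf R_{2\lambda}$ follow $p$ throughout the $\lambda$-early prefix, which is the whole trajectory except with probability $\mathsf P_p[\Lambda_\lambda>\lambda]$. Conditioning on this prefix and applying the claim at level $2\lambda$ gives
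$$
\mathrm{TV}(\mathsf R_\lambda,\mathsf R_{2\lambda})\le6\lambda\,\mathsf P_p[\Lambda_\lambda>\lambda].
$$
Finally, $\mathrm{TV}(\mathsf R_1,\mathsf P_p)\le\mathsf P_p[\Lambda_1>1]$. The triangle inequality completes the proof. ∎

**Proof of Theorem 6 for DP-Refine.** We may assume $J\le n$, since otherwise the bound is trivial. The conclusions of Lemma 3, and of Lemma 4 in all rounds, hold together with probability $1-O(1/n)$. We work on this event.

Since $c_v(\lambda)\le\Delta_v\eta_v/\lambda$, covered trajectories have load at most one at level $\lambda_{\max}$. Hence $F_{\lambda_{\max}}\le F_*$. There are $O(\iota)$ levels above one, and each adds $O(d\rho/m)$ in Lemma 4. Below one, the increments grow geometrically. So for $\lambda\le1$,
$$
F_\lambda\le F_*+O\left(\frac{\iota d\rho}{m}+\frac{d\rho}{m\lambda}+\frac{d\iota}{m\lambda^2}\right).
$$

The final intervals are contained in those held at level $\lambda$. With the final intervals we therefore have $\mathsf P_p[\Lambda_\lambda>\lambda]\le F_\lambda\le1$. For any $a>0$, the sum of $\min\{\lambda,a/\lambda\}$ over all powers of two is $O(\sqrt a)$. Lemma 5 now yields
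$$
\mathrm{TV}(\mathsf P_p,\mathsf P_q)=O\left(\frac1n+F_*+\frac{\iota d\rho}{m}+\sqrt{\frac{d\iota}{m}}\right). \tag{6}
$$
It remains to substitute $m=\Omega(n/\iota)$, $\rho=O(\iota(L+\iota)/\varepsilon)$ and Lemma 3(b). ∎

## Appendix D. Utility Analysis of DP-Select

**Proof of Theorem 6 for DP-Select.** Again assume $J\le n$ and work on the event of Lemma 3. By part (a), $\ln|\mathcal Q|=O(d\iota)$.

For each context with a released mark, replace $I_v$ by the piece containing $p_v$. A covered trajectory visits only such contexts, so it now satisfies $\sum_t\Delta_{v_t}\eta_{v_t}\le\lambda_{\min}^2$. It follows that $\Lambda_\lambda(x)\le\lambda$ for all $\lambda\ge\lambda_{\min}$. By Lemma 5, some $\mathsf Q^*\in\mathcal Q$ has
$$
\mathrm{TV}(\mathsf P_p,\mathsf Q^*)\le3\lambda_{\min}+12F_*.
$$

With probability $1-2\gamma$, two further bounds hold. Hoeffding's inequality over at most $|\mathcal Q|^2$ sets gives $\|\hat{\mathsf P}-\mathsf P_p\|_{\mathcal Q}=O(\sqrt{d\iota/m})$. The output $\mathsf Q$ satisfies $\|\mathsf Q-\hat{\mathsf P}\|_{\mathcal Q}\le\|\mathsf Q^*-\hat{\mathsf P}\|_{\mathcal Q}+O(d\iota/(\varepsilon m))$.

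Since $\mathrm{TV}(\mathsf Q,\mathsf Q^*)=\|\mathsf Q-\mathsf Q^*\|_{\mathcal Q}$, the triangle inequality gives
$$
\mathrm{TV}(\mathsf P_p,\mathsf Q)\le3\,\mathrm{TV}(\mathsf P_p,\mathsf Q^*)+O\left(\sqrt{\frac{d\iota}{m}}+\frac{d\iota}{\varepsilon m}\right).
$$
Substituting $m=\Omega(n/\iota)$ and Lemma 3(b) finishes the proof. ∎

## Appendix E. Proof of the Lower Bounds

**Proof of Theorem 8.** Acharya et al. (2021) show that estimating a distribution on $K$ points under $(\varepsilon,\delta)$-DP has minimax expected total variation error
$$
\Omega\left(\min\left\{1,\ \sqrt{K/n}+\frac{K}{(\varepsilon+\delta)n}\right\}\right).
$$
Let $k_0=\lfloor\sqrt D/2\rfloor$. Consider chains that start in one of $k_0$ states and then move to one of $k_0$ absorbing states. They have at most $k_0^2+2k_0\le D$ transitions and realize every distribution on $k_0^2$ pairs. This proves the first claim. It also proves the second when $H$ is below any fixed constant, so from now on $H$ is large.

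*A family of distinguishable components.* Let $b$ be even, with $b^8\le H$. A component has $b$ states, arranged in pairs, and a fixed first state. From state $s$ it chooses a pair $j$ uniformly, and then tosses a coin of bias $\theta_{s,j}$ to choose a state within that pair. The biases range over a grid of spacing $H^{-1/4}$ in $[1/4,3/4]$. The number $M$ of such components satisfies $\ln M\ge(b^2/10)\ln H$.

Whatever the past, the next two transitions toss coin $(s,j)$ with probability at least $1/b^2$. So this coin is tossed at least $H/(6b^2)$ times, except with probability $e^{-H/(24b^2)}$. By Hoeffding's inequality, its first $\lceil H/(6b^2)\rceil$ tosses identify its bias, except with probability $2e^{-\sqrt H/(12b^2)}$. Since $b^2\le H^{1/4}$ and $H$ is large, a union bound gives disjoint sets $E_\theta$ of trajectories such that component $\theta$ assigns probability at least $9/10$ to $E_\theta$.

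*The hard chain.* Take $k$ disjoint components with independent uniform parameters $\theta_1,\dots,\theta_k$. Start in each with probability $\omega\le1/k$, and otherwise in an absorbing idle state. This uses $kb+1$ states and at most $k(b^2+1)+2$ transitions.

Given an output law, form a list for each component $i$. If the output gives component $i$ mass above $2\omega$, the list is empty. Otherwise it contains those $\theta$ for which the copy of $E_\theta$ in component $i$ has mass at least $\omega/2$. Each list has at most four entries. If $\theta_i$ is not on its list, component $i$ contributes at least $0.4\,\omega$ to the $\ell_1$ error, hence $0.2\,\omega$ to the total variation error.

Replace all trajectories in component $i$ by idle ones. The resulting dataset is independent of $\theta_i$, so on it the algorithm lists $\theta_i$ with probability at most $4/M$. With probability at least $3/4$, no more than $4n\omega$ trajectories were replaced. By group privacy, the probability of listing $\theta_i$ on the real dataset is at most
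$$
\frac14+e^{4n\omega\varepsilon}\left(\frac4M+\frac\delta\varepsilon\right).
$$
Put $L_0=\min\{\ln M,\ln(\varepsilon/\delta)\}\ge6$ and $\omega=\min\{1/k,\ L_0/(8n\varepsilon)\}$. The display is then at most $1/4+5e^{-L_0/2}\le1/2$. The expected error is therefore at least
$$
0.1\min\left\{1,\ \frac{kL_0}{8n\varepsilon}\right\}.
$$

If $D\le S$, take $b=2$ and $k=\lfloor(D-2)/5\rfloor$, and note that $\ln(\varepsilon/\delta)\ge\frac12\ln(1/\delta)$. If $\delta=0$ and $H\ge S^8$, take $k=1$ and let $b$ be the largest even integer at most $\sqrt D/2$. In both cases $kL_0=\Omega(D\min\{\ln H,\ln(1/\delta)\})$. ∎

## Appendix F. Analysis of Private Lengths

An *interior point* of a list of elements of $\{1,\dots,Y\}$ is any value between its minimum and its maximum. We use three published facts.

1. An $(\varepsilon,\delta)$-DP algorithm finds an interior point with probability $1-\gamma$ from $O\big(\varepsilon^{-1}\log^*Y\,\ln^2(\log^*Y/(\gamma\delta))\big)$ elements (Cohen et al., 2023).
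2. A $(1/5,\,1/(50N^2))$-DP algorithm that finds an interior point of every list of $N$ elements with probability $3/4$ needs $N=\Omega(\log^*Y)$ (Bun et al., 2015).
3. Running an $(\varepsilon,\delta)$-DP algorithm on $n$ elements sampled with replacement from $N\ge2n$ elements is $(6\varepsilon n/N,\ 4e^{6\varepsilon n/N}\delta n/N)$-DP (Bun et al., 2015).

**Proof of Theorem 9, upper bound.** Lemma 4 holds unchanged if the length is revealed before the first bit. Lemma 5 holds for each length and can be averaged over $\nu$. So (6) still applies, and only Localize has to be replaced.

Let $K$ be the sample size in fact 1 for the domain of scales, with privacy parameters $(\varepsilon/2,\delta/2)$, increased if necessary to a large multiple of $\iota$. The new procedure has $\lceil8\iota^2\rceil$ rounds with two batches each. In both batches, every uncovered trajectory picks one of its open contexts uniformly at random.

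- *First batch.* For each $v$, list the scales at $v$ of the first $3K$ trajectories that picked $v$, padding with zeros. Discard the $K$ smallest and the $K$ largest. Privately compute an interior point $j_v$ of the rest, presented in random order.
- *Second batch.* A trajectory that picked $v$ and has scale at least $j_v$ there votes for the mark of scale $j_v$ computed from its first $2^{j_v}$ bits at $v$. Release the output of $\mathsf{Hist}$.

Intervals are then defined as in Localize. Replacing one trajectory of a first batch changes at most two of the trimmed multisets, each in one element. Hence the procedure is $(\varepsilon,\delta)$-DP.

The scales $j_v$ are fixed before the second batch is read. By (3), all votes are valid with probability $1-O(1/n)$, and then all intervals contain their parameters.

Fix a round. Let $\pi(v)$ be the probability that a trajectory picks $v$, so that $F=\sum_v\pi(v)$ is the probability of being uncovered. Call $v$ *heavy* if $m\pi(v)\ge\tau_1$, where $\tau_1$ is a large multiple of $K+\tau_0$. For a heavy $v$, the following hold except with probability $O(\gamma)$.

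- At least $3K$ trajectories of the first batch pick $v$.
- Conditionally on picking $v$, a fresh trajectory has scale at most $j_v$ with probability at least $1/4$, and scale at least $j_v$ with probability at least $1/4$. This follows from fact 1 and the Dvoretzky–Kiefer–Wolfowitz inequality.
- At least $\tau_1/8$ votes are cast at $v$. When they are all valid, one of the four valid marks receives at least $\tau_1/32$ of them, and it is released.

By a union bound these hold for all heavy contexts in all rounds with probability $1-O(1/n)$. The round then closes the context picked by a fresh trajectory with probability at least $(F-d\tau_1/m)/4$.

Let $k(x)$ be the number of open contexts of $x$, and put $\Phi=\mathbb E\sum_{i=1}^{k(x)}1/i$. Then $F\le\Phi\le\iota F$. Closing a fraction $f$ of the open contexts lowers the sum by at least $f$. So while $F\ge2d\tau_1/m$, each round multiplies $\Phi$ by at most $1-1/(8\iota)$. Since $F$ never increases, at the end
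$$
F_*\le\max\{2d\tau_1/m,\ \iota\gamma\}.
$$
Substituting this and $m=\Omega(n/\iota^2)$ into (6) proves the bound.

**Proof of Theorem 9, lower bound.** Let $h(y)=(160n)^{4^y}$, and let $Y$ be the largest integer with $h(Y)\le H$. We may assume $n\le\log^*H$ and $H$ large, so that $\log^*Y\ge\log^*H-O(1)$. We turn the learner into an interior point algorithm for lists of $N=30n$ elements of $\{1,\dots,Y\}$.

Sample $n$ elements with replacement and draw $p$ uniformly from $[0,1]$. For each sampled $y$, generate $h(y)$ independent $\mathrm{Bernoulli}(p)$ bits. These are trajectories of a two-state chain $P$. Run the learner to obtain $Q$. Output the largest $y$ with $\mathrm{TV}(P^{h(y)},Q^{h(y)})\le1/2$, or $1$ if there is none. By fact 3, this algorithm is $(1/5,\delta)$-DP, and $\delta\le1/(50N^2)$.

With probability at least $9/10$ the learner's error is at most $1/2$. In that case the output is at least the minimum of the list.

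Let $y^+$ be the maximum of the list, and put $h'=h(y^++1)$. Total variation is non-decreasing in the length, so an output above $y^+$ requires $\mathrm{TV}(P^{h'},Q^{h'})\le1/2$. By Chebyshev's inequality, $Q^{h'}$ must then give probability at least $1/4$ to strings whose mean is within $1/\sqrt{h'}$ of $p$. For fixed $Q$, integrating over $p$ shows that this holds on a set of $p$ of measure at most $8/\sqrt{h'}$.

The learner sees at most $nh(y^+)$ bits, so the posterior density of $p$ is at most $nh(y^+)+1$. The output therefore exceeds $y^+$ with probability at most
$$
\frac{16\,n\,h(y^+)}{\sqrt{h'}}=\frac{16n}{h(y^+)}\le\frac1{10}.
$$
The algorithm finds an interior point with probability at least $4/5$, and fact 2 gives $n=\Omega(\log^*H)$. ∎
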